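# On the Newton method for subanalytic set-valued maps without metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for Newton's method require some regularity of the solution. We show that none is needed for solvable inclusions with closed subanalytic graph, provided that one can evaluate a continuous subanalytic residual, such as the distance to the graph. The residual gives an explicit system of $2^n$ equations with a curve of smooth nonsingular solutions leading to a solution of the inclusion. For suitable parameters and starting data, a Newton method following this curve converges Q-quadratically at a fixed cost per iteration. A search over the data gives a single method that solves every such inclusion with R-order greater than one per evaluation. The constants depend on the inclusion and are not estimated. For deterministic methods using function values, the order cannot be bounded away from one, and the result fails if the exponential function is admitted.

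*Key words:* Newton's method, Set-valued maps, Subanalytic sets, Singular solutions

*2020 MSC:* 49J53, 65K15, 65H10, 32B20, 90C56

## 1. Introduction

Near a nonsingular solution of a smooth equation $g(x)=0$, the Newton iteration

$$x^{k+1}=x^k-\nabla g(x^k)^{-1}g(x^k)$$

doubles the number of correct digits at every step. Accuracy $\varepsilon$ therefore costs $O(\ln\ln(1/\varepsilon))$ evaluations. We ask when the same is possible for an inclusion

$$0\in F(x), \tag{1}$$

where $F:R^n\rightrightarrows R^m$ is a set-valued map.

Dias and Smirnov [5] linearize the graph of $F$. They show that, for Lipschitzian $F$, well-posedness of the resulting method under perturbations is equivalent to metric regularity. Their proof of fast convergence also uses a uniform differentiability condition.

Later work has weakened these hypotheses. The semismooth\* Newton method [10] needs uniformly invertible linearizations. The methods of [3, 9] allow nonisolated solutions, but need a linear error bound and uniform conditions on the linearization error. Proximal Newton methods under Hölder error bounds are studied in [13]. For typical nonsmooth minimization problems with quadratic growth, the first-order method of [4] has a nearly linear rate.

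More is known for smooth problems. Deflation restores quadratic convergence at isolated singular roots of polynomial systems [12, 15], and a superlinear path-following endgame for roots of corank one is given in [11]. Degeneracy can also be offset by Taylor models of high order [6], at the price of nonlinear subproblems.

In this paper we remove the regularity hypotheses for the whole class of subanalytic maps. By a *residual* of (1) we mean a continuous subanalytic function $\rho:R^n\to[0,\infty)$ whose zeros are the solutions of (1). If the graph of $F$ is nonempty, closed and subanalytic, then $d((x,0),\operatorname{gph}F)$ is a residual. If $F$ is also locally Lipschitzian with nonempty values, so is the function $d(0,F(x))$ used in [5].

Our main result, Theorem 4.2, gives one deterministic method that uses only values of $\rho$, arithmetic operations and comparisons. Whenever (1) is solvable, its approximation $y^\ell$ after $\ell$ evaluations satisfies

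$$\|y^\ell-\hat x\|\le \exp(-\gamma^\ell) \tag{2}$$

for all large $\ell$. Here $\hat x$ is a solution and $\gamma>1$ depends on $\rho$. The solutions may be nonisolated and arbitrarily degenerate, and $\rho$ need not be differentiable or Lipschitzian.

The new ingredient is a reduction of (1) to a regular system of equations. In the last section of [5], several violated inequalities are kept at a common level, and degeneracy is removed by perturbing the data. We keep the residual near a common level at $2^n$ points that straddle a solution, one coordinate after another. For suitable gaps, these points avoid the singularities of $\rho$ and solve a nonsingular system.

The remaining ideas are borrowed. Extrapolation of a solution curve by Puiseux series comes from the endgame of [16]; see also [11]. Reparametrization of such a curve to obtain fast path-following is used for interior-point methods in [1, 17]. Interleaving all candidate methods is Levin's universal search [14]. Our lower bounds use interpolating perturbations, in the spirit of [2].

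The result determines an asymptotic rate, and we do not claim practical efficiency. An iteration has cost exponential in $n$. We give no estimate of $\gamma$ or of the time at which (2) begins to hold.

Section 2 collects the facts on subanalytic sets that we need. The regular system is constructed in Sec. 3, and the Newton method is analysed in Sec. 4. Section 5 treats equations, inequalities and geometric constraints. Section 6 contains the lower bounds, which hold even for metrically regular scalar equations.

## 2. Subanalytic sets and small parameters

We write $\|\cdot\|$ for the Euclidean norm and $B_n$ for the closed unit ball of $R^n$. The distance from $x$ to a set $S$ is $d(x,S)$, and $\pi(x,Q)$ is the projection of $x$ onto a closed cube $Q$.

A set is called *definable* if it is globally subanalytic, and a map is definable if its graph is. Semialgebraic sets and bounded subanalytic subsets of $R^n$ are definable. So is any set described in terms of definable sets by a first-order formula. We use the following standard facts [7, 8].

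**Theorem 2.1.**

1. *A definable subset of $R$ is a finite union of points and intervals. The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and either constant or strictly monotone.*
2. *A definable set consisting of isolated points is finite. In a definable family of finite sets the cardinalities are bounded.*
3. *A definable function on $R^n$ is $C^2$ on a definable dense open set. If $\Omega\subset R\times R^{n-1}$ is definable, dense and open, then its section $\Omega_\xi$ is dense for all but finitely many $\xi\in R$.*
4. *If $h:(0,\delta)\to R$ is bounded and definable, then $h(t^q)$ extends analytically to $t=0$ for some positive integer $q$. Consequently, every positive definable function $h$ satisfies $t^\kappa<h(t)<t^{-\kappa}$ for some integer $\kappa$ and all small $t>0$.*

A residual is definable on every cube $Q$. Put

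$$f(x)=\rho(\pi(x,Q))+\sum_{j=1}^n|x_j-\pi(x,Q)_j|. \tag{3}$$

The zeros of $f$ are the solutions of (1) in $Q$. The function $f$ is continuous and definable, and for some constant $b$

$$f(x)\ge\|x\|-b,\qquad x\in R^n. \tag{4}$$

It is therefore enough to minimize a continuous definable function satisfying (4).

We say that a property of $p=(p_1,\dots,p_k)$ holds *for small $p$* if

$$\exists\delta_1>0\ \ \forall p_1\in(0,\delta_1)\ \ \exists\delta_2>0\ \ \forall p_2\in(0,\delta_2)\ \cdots\ \exists\delta_k>0\ \ \forall p_k\in(0,\delta_k)$$

the property holds. Thus each parameter is small in terms of the preceding ones. Finitely many properties that hold for small $p$ hold simultaneously for small $p$. All limits with respect to $p$ are understood in this sense.

**Lemma 2.2.**

1. *Every definable function of $p$ with values in $[-\infty,+\infty]$ has a limit.*
2. *Let $K(p)$ be a definable family of finite subsets of $R$. There is a finite set $E$ such that every compact interval disjoint from $E$ is disjoint from $K(p)$ for small $p$.*
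3. *If a definable set $A\subset R^k$ contains all small $p$, then there are positive integers $\nu_1,\dots,\nu_k$ such that $(t^{\nu_1},\dots,t^{\nu_k})\in A$ for all small $t>0$.*

*Proof.* By Theorem 2.1(1) and induction on $k$, either a definable property or its negation holds for small $p$. Hence a definable function $h$ tends to $\sup\{r\mid h(p)>r\text{ for small }p\}$. This proves the first assertion.

Apply it to the $i$-th smallest element of $K(p)$, taken to be $+\infty$ when there is none. By Theorem 2.1(2), only finitely many indices $i$ matter. The finite limits form the set $E$.

For the last assertion put $A_k=A$. Let $A_i$ consist of those $(p_1,\dots,p_i)$ for which $(p_1,\dots,p_i,r)\in A_{i+1}$ for all small $r>0$. The set $A_1$ contains an interval $(0,\delta)$, so we take $\nu_1=1$. Suppose that $(t^{\nu_1},\dots,t^{\nu_i})\in A_i$ for small $t$. Then

$$\sup\{\delta\in(0,1]\mid (t^{\nu_1},\dots,t^{\nu_i},r)\in A_{i+1}\ \text{ for all } r\in(0,\delta)\}$$

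is a positive definable function of $t$. By Theorem 2.1(4) it exceeds some power $t^{\nu_{i+1}}$ for small $t$. This completes the induction. □

## 3. Reduction to a regular system of equations

Fix positive parameters $p=(w_1,s_1,\dots,w_n,s_n)$. Introduce an unknown $z_{\sigma_1\dots\sigma_j}$ for every sequence of signs of length $j=0,\dots,n-1$, and one more unknown $\lambda$, called the *level*. Together they form a vector $u=(z,\lambda)\in R^{2^n}$.

For $\sigma\in\{-1,1\}^n$ define the point $x^\sigma(u,p)\in R^n$ by

$$x^\sigma_j(u,p)=z_{\sigma_1\dots\sigma_{j-1}}+\sigma_js_j,\qquad j=1,\dots,n.$$

Consider the square system

$$H_\sigma(u,p):=f(x^\sigma(u,p))-\lambda-\sum_{j=1}^n\sigma_js_jw_j=0,\qquad \sigma\in\{-1,1\}^n. \tag{5}$$

For $n=1$ it reads $f(z\pm s)=\lambda\pm sw$. Its Jacobian is nonsingular as soon as $f$ has different derivatives at the two points, whatever happens between them.

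Averaging (5) over $\sigma$ shows that every solution satisfies $\lambda\ge\min f$. We write $e=(1,\dots,1)$.

**Theorem 3.1.** *Let $f:R^n\to R$ be a continuous definable function satisfying (4). There exist positive integers $\nu_1,\dots,\nu_{2n},\kappa$, a number $\bar t>0$, and a curve $u(t)$ analytic on $[0,\bar t]$ with the following properties. Put $p(t)=(t^{\nu_1},\dots,t^{\nu_{2n}})$ and $x^\sigma(t)=x^\sigma(u(t),p(t))$. Then for $0<t\le\bar t$:*

1. *The function $f$ is $C^2$ near the balls $x^\sigma(t)+t^\kappa B_n$, and on these balls its first and second derivatives have norm at most $t^{-\kappa}$.*
2. *$H(u(t),p(t))=0$, the matrix $\nabla_uH(u(t),p(t))$ is nonsingular, and its inverse has norm at most $t^{-\kappa}$.*
3. *The points $x^\sigma(0)$ are global minimizers of $f$, while $f(x^e(t))>\min f$.*

*Proof.* Let $\Omega$ be a definable dense open set on which $f$ is $C^2$. Call a solution of (5) *regular* if all its points $x^\sigma$ lie in $\Omega$ and $\nabla_uH$ is nonsingular there.

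For fixed $p$ the regular solutions are isolated, so there are finitely many. If there are any, we call the one of least level the *lowest* solution, breaking ties lexicographically. It depends definably on $p$.

The main step is the following lemma.

**Lemma 3.2.** *For every such $f$ and $\Omega$, and every $\varepsilon>0$, system (5) has a regular solution with $\lambda<\min f+\varepsilon$ for small $p$.*

*Proof.* We use induction on $n$. For $n=0$ the function $f$ is a number, the system is $f-\lambda=0$, and the assertion is clear.

Let $n\ge1$. Write $x=(\xi,x')$, $p=(w,s,p')$ and $u=(c,z^-,z^+,\lambda)$. Here $c$ corresponds to the empty sequence of signs, and $z^\pm$ to the sequences beginning with $\pm1$.

Denote by $H'(\xi,y,p')=0$ the system (5) for the function $f(\xi,\cdot)$. Its regular solutions are defined with respect to $\Omega_\xi$. The system for $f$ then splits into two halves:

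$$H'\big(c\pm s,\,(z^\pm,\lambda\pm sw),\,p'\big)=0. \tag{6}$$

Let $y(\xi,p')$ be the lowest solution of $H'(\xi,\cdot,p')=0$, when it exists, and let $g(\xi,p')$ be its level. The function

$$\varphi(\xi)=\min_{x'}f(\xi,x')$$

is continuous and definable, and $\varphi(\xi)\ge|\xi|-b$. By Theorem 2.1(3) and the induction hypothesis, there is a finite set $E_0$ such that for every $\xi\notin E_0$ the solution $y(\xi,p')$ exists for small $p'$, and

$$\lim_{p'}g(\xi,p')=\varphi(\xi). \tag{7}$$

We now choose $w$, $s$ and $p'$, in this order.

*Choice of $w$.* Put $\psi(\xi)=\varphi(\xi)-w\xi$. For $w\le1/2$ this function attains its minimum at a point $\theta$ lying in a bounded set independent of $w$. Hence $\varphi(\theta)<\min f+\varepsilon$ for all small $w$.

Theorem 2.1(1), applied to the derivative of $\varphi$, shows that there are only finitely many $w$ for which $\psi$ is constant on some interval. Fix a small $w$ different from these. There is $r>0$ such that $\psi$ strictly decreases on $[\theta-r,\theta]$, strictly increases on $[\theta,\theta+r]$, and

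$$\varphi<\min f+\varepsilon\quad\text{on }[\theta-r,\theta+r]. \tag{8}$$

For given $p'$, call a point $\xi$ *ordinary* if it has a neighbourhood on which one of the following holds:

- $y(\cdot,p')$ is nowhere defined;
- $y(\cdot,p')$ is defined and $C^1$, and $\partial_\xi g-w$ has constant sign, possibly zero.

By Theorem 2.1(1), the remaining points form a definable family of finite sets $K(p')$. Let $E$ be the finite set given by Lemma 2.2(2). It does not depend on $s$. Decreasing $r$, we may assume that $[\theta-r,\theta+r]$ contains no point of $E_0\cup E$ except possibly $\theta$.

*Choice of $s$.* Take any $s\in(0,r/2)$. The function $c\mapsto\psi(c+s)-\psi(c-s)$ is negative at $\theta-s$ and positive at $\theta+s$. It therefore vanishes at some $\bar c$ with $\bar c-s<\theta<\bar c+s$. Choose $\delta>0$ so small that

$$J_-=[\bar c-s-\delta,\ \bar c-s+\delta]\subset(\theta-r,\theta),$$

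$$J_+=[\bar c+s-\delta,\ \bar c+s+\delta]\subset(\theta,\theta+r).$$

By strict monotonicity, $\psi(c+s)-\psi(c-s)$ is negative at $\bar c-\delta$ and positive at $\bar c+\delta$.

*Choice of $p'$.* For small $p'$ all points of $J_-\cup J_+$ are ordinary, and $y(\cdot,p')$ is defined at the four endpoints. Since the intervals are connected, $y(\cdot,p')$ is defined and $C^1$ on each of them. Moreover, the derivative of

$$\tilde\psi(\xi)=g(\xi,p')-w\xi$$

has constant sign on each interval.

By (7), $\tilde\psi$ tends to $\psi$ at the four endpoints. This determines the two signs. For small $p'$,

$$\partial_\xi g<w\ \text{ on }J_-,\qquad \partial_\xi g>w\ \text{ on }J_+. \tag{9}$$

It also shows that $\tilde\psi(c+s)-\tilde\psi(c-s)$ changes sign on $[\bar c-\delta,\bar c+\delta]$. Let $c$ be a zero of this function, and put

$$\lambda=g(c+s,p')-sw=g(c-s,p')+sw .$$

Define $z^\pm$ by $y(c\pm s,p')=(z^\pm,\lambda\pm sw)$. This gives a solution of (6), and all its points $x^\sigma$ lie in $\Omega$.

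By (9), $g$ increases on $J_+$, so $\lambda<g(\bar c+s+\delta,p')$. By (7) and (8), the right-hand side is less than $\min f+\varepsilon$ for small $p'$.

*Nonsingularity.* Let $(\dot c,\dot z^-,\dot z^+,\dot\lambda)$ belong to the kernel of $\nabla_uH$. At each of the two solutions in (6) we have

$$\partial_\xi H'\,\dot c+\nabla_yH'\,(\dot z^\pm,\dot\lambda)=0 .$$

Differentiating $H'(\xi,y(\xi,p'),p')=0$ gives $\partial_\xi H'+\nabla_yH'\,\partial_\xi y=0$. Since $\nabla_yH'$ is nonsingular,

$$(\dot z^\pm,\dot\lambda)=\partial_\xi y(c\pm s,p')\,\dot c .$$

Comparing the last components, we get

$$\partial_\xi g(c-s,p')\,\dot c=\dot\lambda=\partial_\xi g(c+s,p')\,\dot c .$$

By (9), $\dot c=0$, and then the whole vector vanishes. Thus the solution is regular. □

We return to the theorem. Let $\lambda(p)$ be the level of the lowest solution, or $+\infty$ if there is none. Let $\Lambda(p_1)$ be its limit with respect to $(p_2,\dots,p_{2n})$, which exists by Lemma 2.2(1). The function $\Lambda$ is definable, and Lemma 3.2 gives $\Lambda(p_1)\to\min f$ as $p_1\downarrow0$.

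The definable set

$$A=\{p\mid\lambda(p)\le\Lambda(p_1)+p_1<+\infty\}$$

contains all small $p$. Lemma 2.2(3) gives a curve $p(t)=(t^{\nu_1},\dots,t^{\nu_{2n}})$ that lies in $A$ for small $t$. Let $u(t)$ be the lowest solution at $p(t)$. Its level tends to $\min f$.

By (5), all the values $f(x^\sigma(t))$ tend to $\min f$. By (4), the points $x^\sigma(t)$ are bounded, and hence so is $u(t)$. After replacing $t$ by a suitable power $t^q$, Theorem 2.1(4) makes $u$ analytic at zero. The points $x^\sigma(0)$ minimize $f$ by continuity. Also $f(x^e(t))=\lambda+\sum_j s_jw_j>\min f$.

Finally, let $r(t)$ be half the smaller of $1$ and the distance from the points $x^\sigma(t)$ to the complement of $\Omega$. Consider $1/r(t)$, the maxima of $\|\nabla f\|$ and $\|\nabla^2f\|$ on the balls $x^\sigma(t)+r(t)B_n$, and the norm of the inverse Jacobian. These are finite definable functions of $t$. By Theorem 2.1(4), one power $t^{-\kappa}$ bounds them all for small $t$. □

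## 4. Newton's method for the regular system: convergence analysis

The basin of Newton's method at $u(t)$ shrinks no faster than a fixed power of $t$. Polynomial extrapolation of the analytic curve $u$ is accurate to any prescribed power. We can therefore pass from $t$ to $t^2$ in one iteration.

Fix the exponents $\nu_i$ and an integer $M$. Iteration $k$ starts from a number $t_k>0$ and approximations $u_1^k,\dots,u_M^k$ of $u(t_k),u(2t_k),\dots,u(Mt_k)$. It consists of three steps.

1. Put $t_{k+1}=t_k^2$. Let $P_k$ be the vector polynomial of degree less than $M$ such that $P_k(it_k)=u_i^k$ for $i=1,\dots,M$.

2. For each $i$, put $\tau=it_{k+1}$ and $v^0=P_k(\tau)$. Form the matrix $A$ from the formula for $\nabla_uH(v^0,p(\tau))$, replacing each partial derivative of $f$ by the forward difference quotient with increment $t_k^M$.

3. For each $i$, make two Newton steps with this matrix:

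$$v^1=v^0-A^{-1}H(v^0,p(\tau)),\qquad u_i^{k+1}=v^1-A^{-1}H(v^1,p(\tau)). \tag{10}$$

The approximate solution is $x^k=x^e(u_1^k,p(t_k))$. An iteration uses $M(n+2)2^n$ values of $f$ and solves $2M$ linear systems of order $2^n$.

**Theorem 4.1.** *Let $f$, $p(t)$ and $u(t)$ be as in Theorem 3.1. For every sufficiently large $M$ there exist $t^*>0$ and $C$ with the following property. If $0<t_0\le t^*$ and*

$$\|u_i^k-u(it_k)\|\le t_k^M,\qquad i=1,\dots,M, \tag{11}$$

*holds for $k=0$, then the method is well defined and (11) holds for all $k$. The points $x^k$ converge Q-quadratically to the global minimizer $x^*=x^e(0)$ of $f$, and*

$$\|x^k-x^*\|\le Ct_k,\qquad f(x^k)-\min f\le Ct_k. \tag{12}$$

*These conclusions remain true if the values of $f$ in iteration $k$ have errors not exceeding $t_k^{3M}$.*

*Proof.* By Theorem 3.1(3), the analytic curve $x^e(t)$ is not constant. Thus

$$x^e(t)=x^*+at^r+O(t^{r+1})$$

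with $a\ne0$ and an integer $r\ge1$. Take $M>\max\{8\kappa,r\}$. Below, $C$ denotes constants depending only on $f$, the curves $p$ and $u$, and $M$. We choose $t^*<1$ small in terms of these constants, with $Mt^*\le\bar t$.

Suppose that (11) holds, and write $t=t_k$. The interpolation error for $u$ at the nodes $t,2t,\dots,Mt$ is at most $Ct^M$ on $[0,Mt]$. By scaling, the Lagrange basis polynomials are bounded on this interval independently of $t$. Hence, for $\tau=it^2$,

$$\|v^0-u(\tau)\|\le Ct^M. \tag{13}$$

Since $\tau\ge t^2$, the balls in Theorem 3.1(1) have radius at least $t^{2\kappa}$. The derivatives of $f$ on them are bounded by $t^{-2\kappa}$, and the matrix $J=\nabla_uH(u(\tau),p(\tau))$ satisfies $\|J^{-1}\|\le t^{-2\kappa}$.

By (13), all points used to form $A$ lie in these balls, within $Ct^M$ of their centres. The errors in the values contribute at most $2t^{2M}$ to a difference quotient. Therefore

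$$\|A-J\|\le Ct^{M-2\kappa}.$$

For small $t$ the matrix $A$ is thus nonsingular, and $\|A^{-1}\|\le2t^{-2\kappa}$.

If $\|v-u(\tau)\|\le Ct^M$, Taylor's formula gives

$$\|H(v,p(\tau))-J(v-u(\tau))\|\le Ct^{M-2\kappa}\|v-u(\tau)\|.$$

Consequently, one step of (10), with inexact values, takes $v$ to a point $v^+$ such that

$$\|v^+-u(\tau)\|\le Ct^{M-4\kappa}\|v-u(\tau)\|+Ct^{3M-2\kappa}.$$

Applying this twice, we obtain

$$\|v^1-u(\tau)\|\le Ct^{2M-4\kappa}\le t^M,\qquad \|u_i^{k+1}-u(\tau)\|\le Ct^{3M-8\kappa}\le t^{2M}.$$

Since $t^{2M}=t_{k+1}^M$, this proves (11) by induction.

From (11) we have $\|x^k-x^e(t_k)\|\le t_k^M$. As $M>r$,

$$\|x^k-x^*\|=\|a\|\,t_k^r\,(1+O(t_k)).$$

Hence $\|x^{k+1}-x^*\|/\|x^k-x^*\|^2\to1/\|a\|$. This proves Q-quadratic convergence and the first inequality in (12).

By (5), $f(x^e(t))$ is analytic in $t$, and it equals $\min f$ at zero. By Theorem 3.1(1), $|f(x^k)-f(x^e(t_k))|\le t_k^{M-\kappa}$. The second inequality follows. □

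The parameters and the starting data depend on the problem. However, they can all be taken rational, so they can be searched for.

**Theorem 4.2.** *For every $n$ there is a deterministic method, using only exact values of $\rho$, arithmetic operations and comparisons, with the following property. Let $\rho$ be a residual of a solvable inclusion (1). Then there exist a solution $\hat x$ and $\gamma>1$ such that the approximation $y^\ell$ produced after $\ell$ evaluations satisfies*

$$\|y^\ell-\hat x\|\le\exp(-\gamma^\ell)$$

*for all sufficiently large $\ell$. In particular, accuracy $\varepsilon$ is attained after $O(\ln\ln(1/\varepsilon))$ evaluations, with a constant depending on $\rho$.*

*Proof.* A *candidate* consists of a cube $Q=[-N,N]^n$ with $N$ a positive integer, positive integers $\nu_1,\dots,\nu_{2n},M$, a rational $t_0\in(0,1/2]$, and rational vectors $u_1^0,\dots,u_M^0$. Enumerate all candidates.

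Each candidate runs the method above on the function (3). It is discarded when it meets a singular matrix or violates one of the tests

$$f(x^{k+1})^2\le t_k,\qquad \|x^{k+1}-x^k\|^2\le t_k. \tag{14}$$

The tests cost one extra evaluation per iteration.

The $\ell$-th evaluation is given to candidate $j$ if $\ell$ is an odd multiple of $2^{j-1}$. A discarded candidate spends its turn on an arbitrary point. Let $y^\ell$ be the latest iterate of the first candidate that has not been discarded.

Choose $Q$ containing a solution, so that $\min f=0$. Choose the exponents and $M$ as in Theorem 4.1, then a small rational $t_0$, and rational vectors satisfying (11). By (12), this candidate passes (14) for all $k$.

Hence there is a first candidate $j$ that is never discarded, and it supplies $y^\ell$ for all large $\ell$. Its parameters satisfy $t_k\le2^{-2^k}$. By (14), its iterates converge to a zero $\hat x$ of its function $f$, that is, to a solution of (1). Moreover,

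$$\|x^k-\hat x\|\le\sum_{i\ge k}t_i^{1/2}\le4\cdot2^{-2^{k-1}}.$$

If one of its iterations costs $m_j$ evaluations, then after $\ell$ evaluations in total it has completed at least $\ell/(2^jm_j)-2$ iterations. The assertion holds for every $\gamma$ with $1<\gamma<2^{1/(2^jm_j)}$. □

The same argument applies to the global minimization of a continuous subanalytic function on a given cube. One omits the tests (14) and records the least value found. By (12), this value is within $\exp(-\gamma^\ell)$ of the minimum for some $\gamma>1$ and all large $\ell$.

## 5. Systems of equations and inequalities with geometric constraints

Consider the system

$$g(x)=0,\qquad h(x)\le0,\qquad x\in U, \tag{15}$$

where $g$ and $h$ are continuous subanalytic maps and $U$ is a nonempty closed subanalytic set. A residual is

$$\rho(x)=\|g(x)\|+\|\max\{h(x),0\}\|+d(x,U).$$

Theorems 4.1 and 4.2 thus apply whenever (15) is solvable. No constraint qualification or convexity is needed. The class includes complementarity problems and Karush–Kuhn–Tucker systems with analytic data. Strict complementarity, uniqueness of multipliers and second-order conditions may all fail.

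**Example 1**

Let

$$f(x)=\max\{|x_2-\sin x_1|,\ x_1^4\}$$

near the origin. No linear error bound holds. The second term is visible only inside the cusp $|x_2-\sin x_1|\le x_1^4$, so values taken outside the cusp do not locate the solution on the sine curve.

Take $(w_1,s_1,w_2,s_2)=(t^3,t,t,t^5)$. Let $\beta\in(0,1/4)$ be the root of $4\beta^3+4\beta=1$, and put $\xi_\pm=(\beta\pm1)t$. In the notation of Lemma 3.2, system (5) has for small $t$ the solution

$$c=\beta t,\qquad z^\pm=\sin\xi_\pm+\xi_\pm^4-t^5+2t^6,\qquad \lambda=\xi_+^4-t^4+t^6.$$

Indeed, the points $(\xi_\pm,z^\pm-t^5)$ lie strictly inside the cusp, with values $\xi_\pm^4$. The points $(\xi_\pm,z^\pm+t^5)$ lie outside it, with values $\xi_\pm^4+2t^6$. Finally, $\xi_+^4-\xi_-^4=2t^4$.

A vector in the kernel of the Jacobian satisfies $4\xi_\pm^3\dot c=\dot\lambda$. Thus $\dot c=\dot\lambda=0$, and then $\dot z^\pm=0$. The solution is regular, although the four points converge to a degenerate nonsmooth zero.

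**Example 2**

For a solvable system of linear inequalities, take

$$\rho(x)=\max\{0,\ \max_i(\langle a_i,x\rangle-b_i)\}.$$

Then (3) is piecewise affine. By Theorem 2.1(1), the affine function representing $f$ near $x^\sigma(t)$ does not depend on $t$ for small $t$. System (5) becomes linear, with a constant nonsingular matrix and a right-hand side polynomial in $t$. Hence $u(t)$ is a polynomial.

Suppose that $Q$ contains a solution, the values are exact, and the conditions of Theorem 4.1 hold with $M>\deg u$. The first step in (10) is then exact, so $P_1=u$. After one iteration, the point $x^e(P_1(0),0)$ solves the system exactly.

## 6. Lower bounds for metrically regular equations

Continuity of the residual cannot be omitted. If $F$ is the subdifferential of $|x-a|$, then $d(0,F(x))=1$ for every $x\ne a$, and these values do not help to locate $a$.

We now show that the rate in Theorem 4.2 cannot be improved. We also show that the theorem does not extend to the o-minimal structure $R_{\mathrm{an},\exp}$, generated by the globally subanalytic sets and the exponential function [8].

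Call $g:R\to R$ *admissible* if all its difference quotients lie in $[2/3,2]$. Such a function is Lipschitzian and metrically regular, and it has a unique zero $a$.

Consider any deterministic method that chooses $x^k$ from the values $g(x^1),\dots,g(x^{k-1})$. If a method also reports approximations at which it does not evaluate $g$, we add them to the sequence. This at most doubles its length.

**Theorem 6.1.** *For every such method the following assertions hold.*

1. *For each $\gamma>1$ there exist a globally subanalytic admissible function and a constant $C$ such that $|x^k-a|\ge\exp(-C\gamma^k)$ for all $k$.*
2. *There exist an admissible function definable in $R_{\mathrm{an},\exp}$ and a constant $C$ such that $|x^k-a|\ge\exp(-Ck^3)$ for all $k$.*

*Proof.* In the first case put $\omega(r)=r^{1/N}$, where the integer $N$ will be chosen later. In the second put $\omega(r)=1/(1-\ln r)$, with $\omega(0)=0$. In both cases $\omega$ is an increasing bijection of $[0,1]$, and $r\omega'(r)\le1$.

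Write $r(y)=\min\{|y|,1\}$, and consider the functions

$$G(y)=a+y+r(y)\,U(\omega(r(y))). \tag{16}$$

Here $U$ is holomorphic in the disc $|\zeta|<2$, real on the real axis, and bounded by $1/4$.

Cauchy's estimate gives $|U'|\le1/4$ on $[0,1]$. Hence the last term of (16) is Lipschitzian with constant $1/2$, and $g=G^{-1}$ is admissible with zero $a$. It belongs to the class required in each case.

Starting from $G_0(y)=y$, we construct functions $G_k$ of the form (16) and nonzero answers $y_k$ such that $G_k(y_j)=x^j$ for $j\le k$.

Suppose that $y_1,\dots,y_{k-1}$ have been given. They determine $x^k$. Let $V_k$ be the polynomial of least degree interpolating $h(\zeta)=1/\omega^{-1}(\zeta)$ at the distinct nodes among $\omega(r(y_j))$, $j<k$, with $V_1=0$. Put

$$b_k=\max\Big\{1,\ \max_{|\zeta|\le2}|V_k(\zeta)|\Big\},\qquad \delta_k=2^{-k-2}/b_k.$$

The function

$$\Delta_k(y)=1-r(y)V_k(\omega(r(y)))$$

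vanishes at $y_1,\dots,y_{k-1}$ and equals $1$ at zero. Choose $G_k$ to be $G_{k-1}$ or $G_{k-1}+\delta_k\Delta_k$, so that $|x^k-G_k(0)|\ge\delta_k/2$.

Since $\sum_k\delta_kb_k=1/4$, every $G_k$ has the form (16). Give the answer $y_k=G_k^{-1}(x^k)$. Then $|y_k|\ge\delta_k/3$.

The limit $G$ also has the form (16), and $g=G^{-1}$ produces exactly these answers. Put $L_0=0$ and $L_k=\max_{j\le k}\ln(1/r(y_j))$. We have

$$|x^k-a|\ge\tfrac12e^{-L_k},\qquad L_k\le\max\{L_{k-1},\ \ln b_k+k+3\}. \tag{17}$$

By Newton's interpolation formula, $b_k\le3^kD_k$, where $D_k\ge1$ is any bound for the divided differences of $h$ at the nodes. It remains to estimate them.

*First case.* Here $h(\zeta)=\zeta^{-N}$. The divided difference of $1/(\zeta-x)$ at $\zeta_1,\dots,\zeta_i$ is $\pm\prod_j(\zeta_j-x)^{-1}$. Taking the coefficient of $x^{N-1}$ gives

$$|h[\zeta_1,\dots,\zeta_i]|\le i^{N-1}\,\big(\min_j\zeta_j\big)^{-(N-1)}\prod_j\zeta_j^{-1}.$$

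Together with (17), this yields

$$L_k\le L_{k-1}+\frac1N\sum_{j<k}L_j+(N+6)k.$$

Choose $N$ so large that $1/\gamma+1/(N(\gamma-1))<1$. Induction then gives $L_k\le C\gamma^k$ for a sufficiently large $C$.

*Second case.* Here $h(\zeta)=e^{1/\zeta-1}$. With $L=L_{k-1}$, the nodes lie in $[1/(1+L),1]$. On a disc of radius $1/(2(1+L)^2)$ centred in this interval, we have $|1/\zeta|\le L+2$. The mean value theorem for divided differences and Cauchy's estimate allow us to take

$$D_k=e^{L+1}\big(2(1+L)^2\big)^k.$$

By (17),

$$L_k\le L_{k-1}+2k\ln(1+L_{k-1})+7k.$$

Since $k^3-(k-1)^3\ge k^2$, induction gives $L_k\le Ck^3$ for a sufficiently large $C$.

In both cases the assertion follows from the first inequality in (17). □

Thus, for deterministic methods using function values, metric regularity is neither necessary nor sufficient for convergence of order greater than one. For solvable inclusions with a continuous subanalytic residual, such convergence is always attainable.
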